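# Counterfactual Data Augmentation Can Be Exponentially More Efficient than Monte-Carlo Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A structural causal model (SCM) can enlarge a reinforcement learning (RL) data set in two ways. It can draw new noise, as any simulator does, or it can reuse recorded noise at other states and actions. Both produce transitions with the same conditional law, but we show that their costs can differ exponentially. We assume exact black-box access to the mechanism, $A$ actions, horizon $H$, total reward in $[0,1]$, and states that can be tested for equality. Queries are allowed while the policy is executed.

We give an algorithm that acts $\varepsilon$-optimally using $\tilde O(WAH^3/\varepsilon^2)$ counterfactual transitions. Here $W$ measures how many different next states one noise value can produce. No features or function class are needed. For the Gumbel-max SCM on a finite state space of any size, $W$ is at most the pushforward coverability $C$ up to a logarithm, and $C$ is at most the rank of the transitions. The dependence on $C$, $A$ and $\varepsilon$ is optimal up to logarithms.

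We then compare identifying assumptions on $\ell$-bit states, with $H=\ell$ and constant $A$, $\varepsilon$ and $C\ge9$. For learners that can neither choose noise values nor read transition probabilities, the worst-case cost is $2^{\Theta(\ell)}$ with simulation or one monotone noise variable, $\exp(\tilde\Theta(\sqrt\ell))$ with one monotone noise variable per bit, and $\tilde O(\ell^3)$ with Gumbel-max noise. In Block MDPs, one monotone noise variable already gives polynomial cost, while simulation remains exponential.

## 1 Introduction

Where interaction is expensive or unsafe, as in healthcare, RL is often run on synthetic transitions. Lu et al. [1] proposed to generate them counterfactually: recover the noise behind a recorded transition, and evaluate the mechanism again under another action. They proved that the outcome is identified when the mechanism is monotone in a scalar noise, and that tabular $Q$-learning converges on the augmented data. They also argued, with experimental support, that this is preferable to ordinary simulation. Their convergence proof uses only the conditional law of each synthetic transition, so it applies equally to simulated data. We ask what counterfactual data can do that simulated data cannot.

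On the side of simulation, the limits are known. Planning at a cost independent of the number of states takes exponentially many samples in the horizon [2]. The difficulty persists when the states are noisy names for a few latent states [3]. Polynomial guarantees use additional knowledge, such as a function class containing the optimal value function [4].

On the side of counterfactuals, noise reuse has been studied as a way to compare many policies on few episodes [5], to lessen model bias [6], and to reduce variance [7]. These analyses do not remove the exponential number of synthetic transitions.

Our approach rests on three observations.

1. Under a shared noise value, different state-action pairs can lead to exactly the same next state. The augmented data then stop branching, even when independent samples would almost never repeat.
2. How often this happens depends on the assumption that identifies the counterfactuals. SCMs with identical transition laws can behave very differently.
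3. Most synthetic states need only a rough value estimate. A few accurate estimates suffice to correct the rest.

**Contributions:** We work with exact query access to the mechanism. 1) We give a planning algorithm whose cost is that of a tabular problem with $W$ states, up to logarithms and powers of $H$, where $W$ is the *width* of the SCM (Theorem 1). Width also bounds the cost of selecting the best member of an arbitrary finite policy class (Theorem 2). 2) We bound the width under three identifying assumptions (Theorem 3). In particular, finite low-rank MDPs with Gumbel-max noise are solved in polynomial time without any knowledge of their features. 3) We prove lower bounds for learners that use randomly drawn noise (Theorem 4). They separate counterfactual access from simulation, and the three assumptions from one another.

## 2 Preliminaries

### 2.1 Structural Causal Models

An episode starts at a given state $s_1$ and follows

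$$S_{h+1}=f_h(S_h,A_h,U_h),\qquad h=1,\dots,H,$$

with independent noise variables $U_h$. There are $A\ge2$ actions. State spaces are standard Borel and may depend on $h$. Rewards $r_h(s,a)$ are nonnegative and sum to at most $1$ along every trajectory, from any starting state and step.

We write $x=(s,a)$, and $P_h(\cdot\mid x)$ for the law of $f_h(x,U_h)$. The mean of $g$ under this law is $P_hg(x)$. Value functions are denoted by $V_h^\pi$ and $V_h^*$.

The transition laws do not determine counterfactuals. Each of the following assumptions does.

- **Scalar monotone.** States and noise are real, and $f_h(x,\cdot)$ is nondecreasing. This is the assumption of [1], relaxed to admit finite state spaces. Bit strings are read as binary numbers.
- **Coordinatewise monotone.** States lie in $\{0,1\}^\ell$, and the noise $u$ is uniform on $(0,1)^\ell$. The bits of the next state are generated in order by $y_k=\mathbf 1\{u_k>P_h(Y_k=0\mid y_{<k},x)\}$.
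- **Gumbel-max** [8]. The state space is finite, and the noise consists of independent standard exponentials $E_y$, one per state. The next state is $\arg\min_y E_y/P_h(y\mid x)$.

For finite state spaces, the *pushforward coverability* (see [4]) is

$$C=\max_h\sum_y\max_xP_h(y\mid x).$$

The MDP has *rank at most $d$* if each matrix $P_h$ does. In a *Block MDP* with $Z$ latent states, every state has one of $Z$ hidden labels, and $P_h(\cdot\mid s,a)$ depends on $s$ only through its label.

### 2.2 Counterfactual Reasoning

Abduction [9] recovers the noise of a recorded episode, or samples it from its posterior. Either way, the result has the law of $(U_1,\dots,U_H)$, whatever the behavior policy. A learner with **counterfactual access** therefore has two operations:

- *Draw* an independent copy $u$ of $U_h$.
- *Query* $(h,s,a,u)$, for a value $u$ already drawn for step $h$, and receive $r_h(s,a)$ and $f_h(s,a,u)$.

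With **Monte-Carlo access**, every query uses fresh noise. This is the usual generative model. The *cost* of a learner is its number of draws and queries.

The learner controls one real episode, which has its own independent noise. As in [2], it may keep querying during this episode, and those queries count toward its cost. It is *$\varepsilon$-optimal* if its expected return is at least $V_1^*(s_1)-\varepsilon$.

Like the convergence theorem of [1], this model takes the mechanism as exact. Unlike the augmentation in [1], a query may change the state as well as the action. Our algorithms query only states that they have already seen, and they use states only by testing them for equality.

## 3 Counterfactual RL Using SCMs of Small Width

For a set $X$ of state-action pairs, let $f_h(X,u)=\{f_h(x,u):x\in X\}$.

**Definition.** The *width* $W(\delta)$ of an SCM is the smallest $W\ge1$ such that

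$$\mathbb E\,|f_h(X,U_h)|\le W+\delta|X|\qquad\text{for all $h$ and all finite $X$.}\tag{1}$$

We write $W_0=W(1/(2A))$.

Informally, one noise value sends all but a fraction $\delta$ of the pairs to about $W$ states. Those states may change completely with the noise value, and the learner is not told what they are.

### 3.1 Estimation of an Optimal Policy

The direct approach applies $N$ noise values to every state generated so far, and then solves the resulting finite MDP. This gives about $WN$ states per step, each with $AN$ transitions. Since $N$ is of order $\varepsilon^{-2}$, the cost is of order $\varepsilon^{-4}$. We avoid the square by using several levels of accuracy, in the manner of multilevel Monte Carlo [10].

Fix $\varepsilon\in(0,1)$ and any $p\ge\max\{2,\ln(2AW_0)\}$. Set

$$K=\lceil\log_2(4H/\varepsilon)\rceil,\quad m=\lceil30p(3K+1)^2\rceil,\quad n_k=m4^k,\quad N=n_K .$$

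Given noise values $u_h^1,\dots,u_h^N$, let

$$\hat P_h^kg(x)=\frac1{n_k}\sum_{i=1}^{n_k}g\big(f_h(x,u_h^i)\big).$$

For $k=0,\dots,K$, put $V_{H+1}^k=0$ and define, backward in $h$,

$$Q_h^k=r_h+\hat P_h^kV_{h+1}^{K-k}+\sum_{j=K-k+1}^{K}\hat P_h^{K-j}\big(V_{h+1}^j-V_{h+1}^{j-1}\big),\tag{2}$$

$$V_h^k(s)=\operatorname{clip}_{[0,1]}\max_aQ_h^k(s,a).\tag{3}$$

In expectation the sum telescopes, so every level estimates the same function $r_h+P_hV_{h+1}^K$. Level $j$ costs $An_j$ queries per state, but it is needed only at the outcomes of the first $n_{K-j}$ noise values. The product $n_jn_{K-j}=mN$ is the same at every level.

> **Algorithm 1: Multilevel counterfactual augmentation**
>
> 1. **Input:** the noise values $u_h^i$ of $N$ episodes.
> 2. At step $h$ of the real episode, in state $S_h$:
>    - 2.1. Evaluate $Q_h^K(S_h,\cdot)$ recursively from (2) and (3).
>    - 2.2. Store each result under the key (step, state, level), and reuse it whenever that key recurs.
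> 3. **Output:** the action $\hat\pi_h(S_h)\in\arg\max_aQ_h^K(S_h,a)$, with ties broken by a fixed rule.

**Theorem 1.** *For every SCM with $W_0<\infty$, Algorithm 1 is $\varepsilon$-optimal and uses the noise of $N=O(pK^2H^2/\varepsilon^2)$ episodes. Let $W=W\big(1/(2A(N+1))\big)$. The expected number of queries, arithmetic operations and dictionary look-ups over the whole episode is*

$$O\!\left(p^2K^5\,\frac{WAH^3}{\varepsilon^2}\right).$$

Since $W_0\le W$, the parameter $p$ can be taken logarithmic in $AW$. It is the only information about the SCM that the algorithm needs. The proofs of all four theorems are in the appendices.

### 3.2 Estimation of a Policy from a Given Class

One may want an explicit policy that makes no queries when deployed. For this purpose we replay each episode with its own noise under all action sequences, merging equal states. We then choose the policy with the best average replayed return.

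**Theorem 2.** *Let $\Pi$ be any finite class of deterministic policies, and let $\eta\in(0,1)$. With $N=\lceil2\varepsilon^{-2}\ln(2|\Pi|/\eta)\rceil$ episodes, this procedure returns a policy within $\varepsilon$ of the best in $\Pi$ with probability at least $1-\eta$. Its expected number of queries is at most $2W_0AHN$.*

These queries change only the actions within an episode. The selection rule is that of PEGASUS [5]. The new part is the query bound, which is logarithmic in $|\Pi|$ and requires no realizability assumption. We make no claim about the time needed to maximize over $\Pi$.

### 3.3 Width under Identifying Assumptions

**Theorem 3.** *Let $0<\delta\le1/4$.*

*(a) A scalar monotone SCM for a Block MDP with $Z$ latent states has $W(\delta)\le ZA$.*

*(b) A coordinatewise monotone SCM has $W(\delta)\le(\ell+1)^{3\sqrt{\ell\ln(4C/\delta^2)}}$.*

*(c) A Gumbel-max SCM has $W(\delta)\le C\ln(1/\delta)$. If the MDP has rank at most $d$, then $C\le d$.*

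*(d) Suppose that some SCM for a finite MDP has width $W$ at $\delta$. Then the Gumbel-max SCM for that MDP has width at most $2W\ln(1/\delta)$ at $\delta'=\delta(1+2\ln(1/\delta))$.*

By (d), Gumbel-max has nearly the smallest width among all SCMs with the same transition laws. Combining Theorems 1 and 3 gives the following.

**Corollary 1.** *Given the relevant bound $Z$, $C$ or $d$, Algorithm 1 is $\varepsilon$-optimal with expected cost*

- $\tilde O(ZA^2H^3/\varepsilon^2)$ *for scalar monotone Block MDPs, including those with continuous states;*
- $\tilde O(CAH^3/\varepsilon^2)$ *for Gumbel-max SCMs, and hence* $\tilde O(dAH^3/\varepsilon^2)$ *for those of rank at most $d$.*

*The hidden logarithms do not involve the number of states.*

**Remark 1 (identification and efficiency).** Part (a) uses the quantile argument of [1]. If counterfactuals are determined by transition laws, then pairs with equal laws must have equal outcomes. The learner can thus merge pairs whose equivalence it could not detect from independent samples.

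**Remark 2 (known densities).** Suppose the transitions have computable densities, bounded by $C$, relative to a probability measure that can be sampled. The learner can then build its own SCM by rejection sampling, taking the sequence of proposals and acceptance thresholds as the noise. This SCM has width at most $\lceil C\ln(1/\delta)\rceil$, and Algorithm 1 needs $\tilde O(C^2AH^3/\varepsilon^2)$ density evaluations in expectation (Appendix A). This holds in any dimension and without smoothness.

## 4 Comparison with Monte-Carlo Simulation

In the next theorem, the learner may query any state, including states it has never seen. A class of problems *requires* a given cost if every learner that is $\varepsilon$-optimal throughout the class has at least that expected cost on some member.

**Theorem 4.** *Let the states be $\ell$-bit strings, with $\ell$ sufficiently large, $H\ge\ell$, $A=2$ and $\varepsilon=1/4$.*

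*(a) With Monte-Carlo access, Block MDPs with two latent states and $C\le2$ require cost $2^{\Omega(\ell)}$.*

*(b) With counterfactual access, scalar monotone SCMs of rank at most three require cost $2^{\Omega(\ell)}$.*

*(c) With counterfactual access, for $9\le C\le2^\ell$, coordinatewise monotone SCMs with pushforward coverability at most $C$ require cost $\exp\big(\Omega(\sqrt{\ell\ln C/\ln\ell})\big)$.*

*Now allow finite state spaces of any size. Let $A,C\ge2$ and $H\ge\log_2C+2$, and let $\varepsilon$ be below an absolute constant.*

*(d) With counterfactual access, Gumbel-max SCMs with pushforward coverability at most $C$ require cost $\Omega(CA/\varepsilon^2)$.*

Part (a) is a version of a known obstruction [3]. We include it because the same construction proves (b) and (c). Give its instances their scalar monotone SCM and take $H=\ell$. Counterfactual access then costs $\tilde O(\ell^3)$ by Corollary 1, while every simulation-based method costs $2^{\Omega(\ell)}$ on the same family of MDPs.

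**Table 1.** Worst-case expected cost on $\ell$-bit states, for $H=\ell$, $A=2$, $\varepsilon=1/4$ and pushforward coverability at most $C$, where $9\le C\le2^\ell$. Tildes hide powers of $\log\ell$, and in the last row also powers of $\log C$.

| Source of synthetic transitions | Cost |
|---|---|
| Monte-Carlo simulation | $2^{\Theta(\ell)}$ |
| Counterfactual, scalar monotone | $2^{\Theta(\ell)}$ |
| Counterfactual, coordinatewise monotone | $\exp\big(\tilde\Theta(\sqrt{\ell\log C})\big)$ |
| Counterfactual, Gumbel-max | $\tilde O(C\ell^3)$ |

All upper bounds in the table follow from Theorems 1 and 3. For the first two rows, use $W\le2^\ell$. A Monte-Carlo learner can run Algorithm 1 on the SCM that gives each pair its own independent noise.

**Remark 3 (what the lower bounds restrict).** Parts (b) and (c) concern the reuse of randomly drawn noise, which is what abduction provides. They do not cover learners that choose noise values or read transition probabilities. By Remark 2, a learner with such extra access may do better by discarding the monotone coupling.

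## 5 Related Work

Sparse sampling [2] plans in arbitrary state spaces at exponential cost in the horizon. Mhammedi, Foster and Rakhlin [4] obtain polynomial bounds with resets under coverability conditions, assuming a realizable value class. Without such a class, Krishnamurthy, Li and Sekhari [3] prove hardness using a combination lock with hidden labels, on which Appendix D builds. They recover tractability for Block MDPs when an exploratory reset distribution is also supplied. For online agnostic learning in low-rank MDPs, Sekhari et al. [11] show that exponential dependence on the rank is unavoidable. With Gumbel-max counterfactual access, Theorems 1 and 2 make this dependence essentially linear, with neither a value class nor a reset distribution.

Fixed noise is used for policy search in [5, 6]. Kim et al. [7] observe that the choice of SCM affects the variance of their estimator but not its unbiasedness. Table 1 shows that this choice also changes the optimal cost of the learning problem. Pla et al. [12] give minimax sample bounds for MDPs with exogenous contexts. Our concern is the number of evaluations of a black-box mechanism on a state space too large to enumerate.

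Several of our tools come from elsewhere. Rust's random grids [13] use known densities and have cost of order $\varepsilon^{-4}$, for a uniform error criterion that differs from ours. Multilevel estimators [10] have been applied to optimal stopping and to Bellman equations [14, 15]. Here they are combined with the merging of states. The short list of candidate outcomes in Theorem 3(c) is in the spirit of the Poisson functional representation [16] and of the coupling for smoothed adversaries [17]. Theorem 3(b) counts disagreements between shared thresholds, an idea from interactive compression [18]. The inequality $C\le d$ is the standard barycentric spanner argument [19].

## 6 Conclusion

Given exact query access to a mechanism, reusing noise can reduce the cost of RL from exponential to polynomial. The gain comes from counterfactual outcomes that coincide, and its size depends on the identifying assumption. Scalar monotonicity suffices for Block MDPs but fails at rank three. Coordinatewise monotonicity gives an intermediate rate under bounded pushforward coverability, and Gumbel-max gives a polynomial one. We have not determined the optimal power of $H$, and we have not treated the error of learning the mechanism.

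## A Proof of Theorem 1

Equations (2) and (3) define $Q_h^k$ and $V_h^k$ at every state, whether or not the algorithm evaluates them there. They depend only on the noise drawn for steps $h,\dots,H$. Put

$$\bar Q_h=r_h+P_hV_{h+1}^K,\qquad \xi_h^k(s)=\max_a|Q_h^k(s,a)-\bar Q_h(s,a)|.$$

Let $u_1^0,\dots,u_H^0$ be the noise of the real episode.

**Step 1: accuracy at a fixed state.** We claim that for every nonrandom $s$,

$$\|\xi_h^k(s)\|_p\le2^{-k}.\tag{4}$$

For i.i.d. variables $Z_i$ and $p\ge2$, symmetrization followed by the Khintchine and Minkowski inequalities gives

$$\Big\|\frac1n\sum_{i=1}^n(Z_i-\mathbb EZ_i)\Big\|_p\le2\sqrt{p/n}\,\|Z_1\|_p.$$

Let $g$ be a random function that depends only on the noise drawn for steps after $h$. Apply this inequality conditionally on that noise, and average the $p$-th powers. Since $f_h(x,u_h^i)$ is independent of $g$, we obtain

$$\|(\hat P_h^k-P_h)g(x)\|_p\le2\sqrt{p/m}\;2^{-k}\sup_y\|g(y)\|_p.\tag{5}$$

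At $h=H$ the left side of (4) is zero. Assume (4) at step $h+1$. Maximization and clipping are 1-Lipschitz, so for every $y$,

$$\|V_{h+1}^j(y)-V_{h+1}^{j-1}(y)\|_p\le\|\xi_{h+1}^j(y)\|_p+\|\xi_{h+1}^{j-1}(y)\|_p\le3\cdot2^{-j}.$$

Replacing each empirical average in (2) by $P_h$ gives $\bar Q_h$. We may therefore apply (5) term by term. Using $0\le V_{h+1}^{K-k}\le1$,

$$\|Q_h^k(x)-\bar Q_h(x)\|_p\le2\sqrt{p/m}\,\big(2^{-k}+3k\,2^{-K}\big)\le\frac2{\sqrt{30}}\,2^{-k}.$$

The maximum over actions costs a factor $A^{1/p}\le e$. Since $2e<\sqrt{30}$, (4) follows.

**Step 2: the real trajectory.** The real state depends on the drawn noise through earlier actions, so (4) does not apply to it directly. Let $\mathcal R_h$ be the set of states reached at step $h$ by some action sequence under the real noise. It is independent of the drawn noise and of $u_h^0$. By (1),

$$\mathbb E|\mathcal R_{h+1}|\le W_0+\tfrac12\mathbb E|\mathcal R_h|,\qquad\text{hence}\qquad\mathbb E|\mathcal R_h|\le2W_0.\tag{6}$$

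The state $S_h$ visited by $\hat\pi$ lies in $\mathcal R_h$. Therefore

$$\mathbb E\,\xi_h^K(S_h)\le\Big(\mathbb E\sum_{s\in\mathcal R_h}\xi_h^K(s)^p\Big)^{1/p}\le(2W_0)^{1/p}2^{-K}\le e\,2^{-K}.\tag{7}$$

**Step 3: loss of the policy.** Let $\pi^*$ be an optimal policy. We have $V_h^K(s)\ge\min\{1,Q_h^K(s,\pi_h^*(s))\}$ and $V_h^*\le1$. Hence

$$(V_h^*-V_h^K)_+(s)\le\xi_h^K(s)+P_h(V_{h+1}^*-V_{h+1}^K)_+(s,\pi_h^*(s)).$$

Similarly, $V_h^K(s)\le\max\{0,Q_h^K(s,\hat\pi_h(s))\}$ and $V_h^{\hat\pi}\ge0$. Hence

$$(V_h^K-V_h^{\hat\pi})_+(s)\le\xi_h^K(s)+P_h(V_{h+1}^K-V_{h+1}^{\hat\pi})_+(s,\hat\pi_h(s)).$$

Iterate both inequalities from $s_1$. The trajectory of $\pi^*$ is independent of the drawn noise, so (4) applies along it. Along the trajectory of $\hat\pi$ we use (7). This gives

$$\mathbb E\big[V_1^*(s_1)-V_1^{\hat\pi}(s_1)\big]\le(1+e)H2^{-K}\le\varepsilon.$$

**Step 4: cost.** Let $\mathcal A$ be the action set. Put $\mathcal O_1^0=\{s_1\}$ and $\mathcal O_1^i=\emptyset$ for $i\ge1$, and define

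$$\mathcal O_h=\bigcup_{i=0}^N\mathcal O_h^i,\qquad\mathcal O_{h+1}^i=f_h(\mathcal O_h\times\mathcal A,u_h^i).$$

The sets at step $h$ depend only on noise from earlier steps. We claim that $\mathbb E|\mathcal O_h^i|\le2W$ for all $h$ and $i$. This is clear for $h=1$. If it holds at step $h$, then (1) gives

$$\mathbb E|\mathcal O_{h+1}^i|\le W+\frac{A\cdot2(N+1)W}{2A(N+1)}=2W.$$

At step $h$, the algorithm evaluates level $K$ at the real state, which lies in $\mathcal O_h^0$. By (2), every other evaluation of a level $j$ is at a state in $\bigcup_{1\le i\le n_{K-j}}\mathcal O_h^i$. Each key is evaluated only once, and an evaluation at level $j$ uses $An_j$ queries. So the queries at step $h$ belong to a set of triples $(s,a,i)$ that is determined by earlier noise and has expected size at most

$$2WAN+\sum_{j=0}^K2Wn_{K-j}\cdot An_j\le4(K+1)\,mNWA.$$

An evaluation at level $j$ takes $O(An_j)$ operations and look-ups, because the sample sizes in (2) form a geometric sequence. Summing over $h$ and using $4^K\le64H^2/\varepsilon^2$ proves the theorem. ∎

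*Proof of Remark 2.* For a fixed pair, each proposal is accepted with probability $1/C$. The outcome therefore lies among the first $\lceil C\ln(1/\delta)\rceil$ proposals with probability at least $1-\delta$, which gives the width bound. The set of triples in Step 4 is independent of the noise at step $h$. Each triple thus costs $C$ density evaluations in expectation. ∎

## B Proof of Theorem 2

For each episode, construct the sets $\mathcal R_h$ of Appendix A from that episode's noise, querying every action at every member. By (6), this takes at most $2W_0AH$ queries in expectation.

The answers determine the return of every policy under that noise. For a fixed policy, these returns are i.i.d. across episodes, lie in $[0,1]$, and have mean equal to the policy's value. By Hoeffding's inequality, all $|\Pi|$ averages are within $\varepsilon/2$ of their means, except with probability at most $2|\Pi|e^{-N\varepsilon^2/2}\le\eta$. The empirical maximizer is then within $\varepsilon$ of the best policy in $\Pi$. ∎

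## C Proof of Theorem 3

Fix $h$ and write $P_x=P_h(\cdot\mid x)$. To prove (1), it suffices to find a set $L(U)$ such that $\mathbb E|L(U)|\le W$ and $\Pr(f(x,U)\notin L(U))\le\delta$ for every $x$.

**(a)** Suppose $P_x=P_{x'}$. For each rational $y$, the sets $\{u:f(x,u)\le y\}$ and $\{u:f(x',u)\le y\}$ are nested and have equal probability. Hence $f(x,U)=f(x',U)$ almost surely. There are at most $ZA$ distinct laws, so $|f(X,U)|\le ZA$ almost surely for every finite $X$.

**(b)** Let $\mu$ be the probability distribution proportional to $\max_xP_x(y)$, so that $P_x\le C\mu$. Fix $x$ and let $Y=f(x,U)$. Define

$$\alpha_k=P_x(y_k=0\mid Y_{<k}),\qquad\beta_k=\mu(y_k=0\mid Y_{<k}),\qquad\Delta_k=|\alpha_k-\beta_k|.$$

Let $J$ be the set of positions $k$ at which $\mathbf 1\{U_k>\alpha_k\}\ne\mathbf 1\{U_k>\beta_k\}$. The pair $(U,J)$ determines $Y$ without reference to $x$: generate the bits in order using the thresholds of $\mu$, and flip those in $J$. For fixed $U$, there are thus at most $(\ell+1)^t$ possible outcomes with $|J|\le t$.

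It remains to show that $|J|\le3\sqrt{\ell\Lambda}$ with probability at least $1-\delta$, where $\Lambda=\ln(4C/\delta^2)$. This is trivial if $\Lambda>\ell$, so assume $\Lambda\le\ell$.

The Hellinger affinity of the two conditional laws of bit $k$ is at most $\sqrt{1-\Delta_k^2}\le e^{-\Delta_k^2/2}$. Conditioning successively on the earlier bits gives

$$\mathbb E\left[\sqrt{\mu(Y)/P_x(Y)}\;e^{\sum_k\Delta_k^2/2}\right]\le1.$$

Since $\mu(Y)/P_x(Y)\ge1/C$, Markov's inequality gives $\sum_k\Delta_k^2\le\Lambda$, except with probability at most $\delta/2$.

Given $U_{<k}$, position $k$ belongs to $J$ with probability $\Delta_k$. Hence $\mathbb E[2^{|J|}e^{-\sum_k\Delta_k}]\le1$. So $|J|\ln2\le\sum_k\Delta_k+\ln(2/\delta)$, again except with probability at most $\delta/2$.

When both bounds hold, the Cauchy–Schwarz inequality gives

$$|J|\ln2\le\sqrt{\ell\Lambda}+\Lambda/2\le\tfrac32\sqrt{\ell\Lambda},$$

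which implies the claim.

**(c)** Let $\tau=\ln(1/\delta)$ and $\bar P(y)=\max_xP_x(y)$. Put $L=\{y:E_y\le\tau\bar P(y)\}$. Then $\mathbb E|L|\le\tau C$. The variable $\min_yE_y/P_x(y)$ is standard exponential, so it is at most $\tau$ with probability $1-\delta$. In that case the minimizer belongs to $L$.

For the rank bound, choose a basis $P_{x_1},\dots,P_{x_{d'}}$ of the row space, $d'\le d$, whose determinant in that space has the largest absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Thus $\bar P\le\sum_iP_{x_i}$, and $C\le d$.

**(d)** Let $\Phi(X)=\sum_y\max_{x\in X}P_x(y)$. In the given SCM,

$$\Phi(X)\le\sum_y\Pr\big(y\in f(X,U)\big)\le W+\delta|X|.$$

Starting from the empty set, add pairs as long as some pair increases $\Phi$ by more than $2\delta$. Throughout, $2\delta|X|\le\Phi(X)\le W+\delta|X|$. The process therefore stops, with $\Phi(X)\le2W$.

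Let $\bar P=\max_{x\in X}P_x$ for the final set $X$. Then $\sum_y(P_x(y)-\bar P(y))_+\le2\delta$ for every $x$. Define $L$ as in (c), so that $\mathbb E|L|\le2W\tau$. If the Gumbel-max outcome of $x$ is not in $L$, then either the minimum exceeds $\tau$, or some $y$ satisfies $\tau\bar P(y)<E_y\le\tau P_x(y)$. These events have probabilities at most $\delta$ and $2\delta\tau$. ∎

## D Proof of Theorem 4

### D.1 A common construction for (a)–(c)

We may take $H=\ell$, since further steps can be made deterministic and unrewarded. Let $n=\lfloor(\ell-1)/2\rfloor$ and $M=2^n$. Write a state as $(z,v,b)$, consisting of an $n$-bit *address*, a one-bit flag and an $n$-bit *tag*, in that order. A spare final bit is ignored in queries and returned as zero. Call $(z,v)$ the *header*, and call the state *live* if $v=1$.

Choose the following objects independently:

- a uniform secret $a^*\in\{0,1\}^\ell$;
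- for each $h$ and $z$, a uniform pair of distinct tags $g_h(z)$ and $g'_h(z)$;
- for each $(h,s,a)$, an i.i.d. parameter $\kappa$, which specifies a law $D_\kappa$ on headers.

At step 1, only $s_1$ is *good*. At step $h>1$, the good states are those of the form $(z,1,g_h(z))$. A pair $(s,a)$ is *correct* at step $h$ if $s$ is good and $a=a_h^*$. Correct pairs at step $\ell$ have reward 1, and all other rewards are zero.

The next state has a header drawn from $D_\kappa$. If it is not live, its tag is zero. If it is live, its tag is $g_{h+1}(z)$ when the pair is correct, and $g'_{h+1}(z)$ otherwise.

For each of (a)–(c), we will choose $D_\kappa$ with three properties.

1. The header is live with probability at least $1-1/(4\ell)$.
2. Under the SCM, the header is a function of $(\kappa,u)$ alone.
3. Let $\kappa_1,\kappa_2,\dots$ and $u_1,u_2,\dots$ be independent draws. For fixed $(i,j)\ne(i',j')$, the headers from $(\kappa_j,u_i)$ and $(\kappa_{j'},u_{i'})$ are live and equal with probability at most $\rho$. For Monte-Carlo access this is needed only when $i\ne i'$.

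**Lemma 1.** *Under these conditions, suppose a learner is $1/4$-optimal with expected cost at most $q_0$ on every instance. Then $q=\lceil4q_0\rceil+\ell$ satisfies*

$$\frac14\le\frac q{M-1}+q2^{-\ell}+q^4\rho.\tag{8}$$

*Proof.* Playing $a^*$ earns at least $3/4$ by property 1. So the learner is rewarded with probability at least $1/2$. Stop it if its cost would exceed $4q_0$. By Markov's inequality, it is still rewarded with probability at least $1/4$. Count real steps as queries with fresh noise. The learner then uses at most $q$ queries and $q$ noise values. We may assume that it never repeats a query.

We compare three experiments. The first is the random instance above.

In the second, a state is treated as good only if it is $s_1$ at step 1, or a live state returned earlier by a query that was treated as correct. The first two experiments agree until the learner queries a good state that has not been returned in this way. In the second experiment, a tag $g_h(z)$ that has not been returned is uniform over $M-1$ values, given the past and $g'_h(z)$. So the two experiments differ with probability at most $q/(M-1)$.

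In the third, headers are generated as before, every live answer receives a fresh uniform tag, and all rewards are zero. In the second experiment, a live address appearing for the first time at its step also receives a fresh uniform tag, whether or not the query is correct. The second and third experiments can therefore be coupled to agree until a live address repeats at some step, or a query earns a reward in the second. We bound both events using the third experiment.

List the noise values in the order drawn, and the parameters in the order first used. These are independent i.i.d. sequences. Different queries use different index pairs $(i,j)$, with $i,j\le q$. By property 3 and a union bound, a live address repeats with probability at most $q^4\rho$.

Before any repetition, each returned live state has a unique parent query. A query at step $\ell$ therefore traces back to at most one action sequence from $s_1$, and it can be rewarded only if that sequence is $a^*$. The third experiment is independent of $a^*$, so this happens with probability at most $q2^{-\ell}$.

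Adding the three probabilities proves (8). ∎

### D.2 Parts (a)–(c)

**(a)** Let the header be live with a uniform address. There are two transition laws at each step, with disjoint supports. The instance is thus a Block MDP with two latent states and $C=2$. With fresh noise, $\rho=1/M$. By (8), $q_0=2^{\Omega(\ell)}$.

**(b)** Let $\kappa$ be uniform on $[0,1/(4\ell)]$. With probability $\kappa$, the next state is the all-zero string. Otherwise it is live, with a uniform address. Every transition law at a given step is a combination of three fixed laws, so the rank is at most three.

Take $u$ uniform on $(0,1)$, and let $f$ be the quantile function. The all-zero string is the smallest state, and the rest of the support contains one state per address. The outcome is therefore live exactly when $u>\kappa$, and its address is then

$$\left\lceil M\Big(1-\frac{1-u}{1-\kappa}\Big)\right\rceil-1.$$

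This proves properties 1 and 2.

Independent noise values give the same live address with probability at most $1/M$. With a shared $u$ and independent $\kappa,\kappa'$, equal addresses imply $(1-u)|\kappa-\kappa'|\le1/M$. One of the two factors is then at most $M^{-1/2}$, which has probability at most $(1+8\ell)M^{-1/2}$. So we may take $\rho=9\ell M^{-1/2}$, and (8) gives $q_0=2^{\Omega(\ell)}$.

**(c)** Put

$$B=\frac{2C}9\ge2,\qquad\lambda^2=\frac{\ln B}{16\,n\ln(4\ell)}.$$

Since $C\le2^\ell$, we have $\lambda\le1/2$ for large $\ell$. Let $\kappa=(\sigma_1,\dots,\sigma_n)$ be uniform on $\{-1,1\}^n$.

Generate the address in order, with $z_k=1$ having probability $(1+\lambda\sigma_k)/2$. Track the likelihood ratio

$$L_k=\prod_{j\le k}(1+\lambda\zeta_j),\qquad\zeta_j=\sigma_j(2z_j-1).$$

If $L_k$ ever exceeds $B$, use fair coins for the remaining address bits and set $v=0$. Otherwise set $v=1$. The header precedes the tag, so property 2 holds for the coordinatewise monotone SCM.

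Every address has probability at most $(1+\lambda)B/M$. At a given step, only three combinations of flag and tag can follow an address. The pushforward coverability is therefore at most $3(1+\lambda)B\le C$.

For property 1, consider the sampler that never switches to fair coins. Its $\zeta_j$ are independent signs with mean $\lambda$. Since $n\lambda^2\le\frac12\ln B$,

$$\ln L_k\le\lambda\sum_{j\le k}(\zeta_j-\lambda)+\tfrac12\ln B.$$

Hoeffding's maximal inequality gives

$$\Pr(v=0)\le\exp\Big(-\frac{\ln^2B}{8n\lambda^2}\Big)=(4\ell)^{-2\ln B}\le\frac1{4\ell}.$$

For property 3, note that a live address equals the output of this unswitched sampler. With shared noise and independent parameters, two such outputs differ at each bit independently with probability $\lambda/2$. With independent noise, and given the parameters, they differ at each bit independently with probability at least $(1-\lambda)/2\ge\lambda/2$. So we may take

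$$\rho=e^{-\lambda n/2}=\exp\Big(-\tfrac18\sqrt{n\ln B/\ln(4\ell)}\Big).$$

Since $\ln B=\Omega(\ln C)$, part (c) follows from (8).

### D.3 Part (d)

We use the following consequence of [20, Theorem 1] and Markov's inequality. Suppose an algorithm samples $k\ge2$ Bernoulli arms and, for all mean vectors, selects an arm with expected suboptimality at most $\varepsilon'$. If $\varepsilon'$ is below an absolute constant, then on some instance it takes $\Omega(k/\varepsilon'^2)$ samples in expectation. The same holds for means restricted to $[1/4,3/4]$. Indeed, replacing each sample by a fair coin with probability $1/2$ maps any instance to such an instance and halves its gaps.

Let $C'$ be the largest power of two not exceeding $C$. A deterministic binary tree leads to $C'$ states, with surplus actions copying the first action. The $C'A$ state-action pairs at the leaves are the arms.

Given means $\theta_x\in[1/4,3/4]$, draw a table of independent bits $T_{x,z}\sim\mathrm{Bernoulli}(\theta_x)$ for $z=1,\dots,M$. Arm $x$ leads to $(z,T_{x,z})$ with $z$ uniform, and the next reward is the second coordinate. All other rewards are zero. The pushforward coverability is at most $\max\{C',2\}\le C$. Choose $M$ so large that, for all means,

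$$\mathbb E\max_x\Big|\frac1M\sum_zT_{x,z}-\theta_x\Big|\le\varepsilon.$$

A bandit algorithm can simulate the Gumbel-max SCM of this MDP. It draws the exponentials itself, and it fills in a table entry by sampling the corresponding arm when that entry is first needed. To answer a query at $x$, it scans the states $(z,b)$ in increasing order of $E_{z,b}$ until $b=T_{x,z}$. Each newly drawn entry ends the scan with probability at least $1/4$. A query therefore takes at most four samples in expectation.

An $\varepsilon$-optimal learner plays an arm whose expected suboptimality under $\theta$ is at most $3\varepsilon$. By the bandit bound, for some $\theta$, and hence for some table, it makes $\Omega(C'A/\varepsilon^2)=\Omega(CA/\varepsilon^2)$ queries in expectation. ∎
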